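# Concentration of Fractionally Colorable Functions without Conditions on the Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for (multi-)graph dependent data rest on concentration inequalities for fractionally colorable functions, which are weighted sums of pieces indexed by independent sets of a dependency graph. The known inequalities for these functions put their hypotheses on every piece. However, a function with bounded differences may admit only decompositions whose pieces have exponentially large differences. This paper shows that the hypotheses can be put on the function itself. We prove McDiarmid's inequality, Bennett's inequality and the self-bounding inequality in this form. Each keeps its classical exponent, divided by $\Delta+1$, where $\Delta$ is the maximum degree. For sub-additive functions we prove a Bernstein inequality that loses one further logarithm. The factor $\Delta+1$ in Bennett's inequality is optimal even on bipartite graphs, whose fractional chromatic number is 2. The main technical result is a Hölder-type inequality for arbitrary bounded functions, in which the failure of colorability costs only the sum of the mixed differences along the edges. Finally, we apply it to Macro-AUC criteria with dependent instances.

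## 1 Introduction

Learning from graph-dependent data is usually analyzed by Janson's method [2]. One covers the dependency graph by independent sets, applies a classical inequality on each set, and combines the results by convexity. The method reaches beyond sums through *fractionally colorable* functions $f=\sum_l\omega_lf_l(\mathbf x_{I_l})$, where the $I_l$ are independent sets [3, 4]. Recently, Shao and Wu [1] proved Bennett-type inequalities for sums of such functions over several graphs, in order to study multi-task learning and Macro-AUC optimization.

In these results each piece $f_l$ must have bounded differences, be self-bounding, or be sub-additive. Yet the pieces are far from unique, and colorability can be checked without finding any. It says exactly that adjacent variables do not interact in $f$ (Proposition 1). This suggests a question:

> **Q1**: *Is a fractionally colorable function concentrated when the function itself, rather than each piece, satisfies the classical hypothesis?*

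The usual tools do not decide this. Good pieces need not exist, independence within each color class is too weak an assumption, and the Efron–Stein inequality fails (Proposition 2). Moreover, a proof that uses no cover has no reason to produce the fractional chromatic number $\chi_f$. So we also ask:

> **Q2**: *Which graph parameter takes the place of $\chi_f$?*

The answer to **Q1** is yes. The answer to **Q2**, in the worst case, is $\Delta+1$.

**Contributions.** Table 1 places the results among earlier ones.

1. **Inequalities with no conditions on the pieces.** For multi-graph dependent variables, we prove Bennett's inequality under a variance condition or a self-bounding condition (Theorem 1). We also prove a Bernstein inequality, with a logarithmic loss, when the sub-additivity assumption of [1] is imposed on the whole function (Theorem 2).
2. **Inequalities for arbitrary functions.** We prove a Hölder-type inequality that needs no colorability (Theorem 4) and deduce a McDiarmid-type inequality (Theorem 3). On every bounded-degree graph, it gives the rate $n^{-1/2}$ for all weakly interacting statistics.
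3. **Tightness.** The degree factor in Theorem 1 cannot be lowered at all, even on bipartite graphs (Theorem 5).

**Table 1.** Concentration inequalities under graph dependence.

| Ref. | Functions | Hypothesis on | Graph parameter | Inequality |
|---|---|---|---|---|
| [2, 8] | sums | each term | $\chi_f$ | Hoeffding, Bennett |
| [3, 5, 6] | colorable | each piece | weight of the cover | McDiarmid |
| [1, 4] | colorable | each piece | weight of the cover | Bennett, Bernstein |
| [9] | arbitrary (strong dependency graph) | the function | forest complexity | McDiarmid |
| Theorems 1, 2 | colorable | the function | $\Delta+1$, times $O(\log n)$ in Theorem 2 | Bennett, Bernstein |
| Theorem 3 | arbitrary, with an interaction term | the function | $\Delta+1$ | McDiarmid |

### 1.1 Related Work

**Concentration inequalities.** For independent variables, the inequalities extended here are due to McDiarmid [11], Boucheron, Lugosi and Massart [12], and Bousquet [13]. The graph-dependent theory is surveyed in [7]. The closest predecessor of Theorem 4 is the Hölder inequality of Pelekis, Ramon and Wang [8], which treats sums with exponent $\chi_f$.

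Paulin [10] showed that bounded differences alone do not imply concentration under the notion of dependency graph used here. His results for Lipschitz functions assume that the data are generated from underlying independent variables. Zhang et al. [9] treat all bounded-difference functions under a stronger notion of dependency graph. Their forest complexity has the trivial order $n^2$ on expanders. For independent data, mixed differences were used by Maurer [15] and by Maurer and Pontil [16].

**Techniques.** Our induction over vertex sets is in the spirit of the Lovász local lemma [17]. Removing a neighborhood inside an exponential moment is familiar from Stein's method [18] and from proofs of Suen's inequality [19]. Interpolation by resampling is standard. The examples use additive secret sharing, as in [10], and Mermin's polynomial [20].

## 2 Preliminaries

**Notations.** Let $\mathbf X=(X_1,\dots,X_n)$ take values in a product of standard Borel spaces. All functions are bounded and measurable. Inequalities between functions hold at every point unless stated otherwise.

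The operator $P_i$ integrates coordinate $i$ against the law of $X_i$, and $D_i=\mathrm{Id}-P_i$. These operators commute. Put $P_S=\prod_{i\in S}P_i$ and $P=P_{[n]}$. Thus $Pf$ is the mean of $f$ for *independent* variables with the same marginals as $\mathbf X$.

For a graph $G=([n],E)$, let $N(i)$ be the set of neighbors of $i$ and $N[i]=N(i)\cup\{i\}$. Let $\mathbf A$ be the adjacency matrix and $\Delta$ the maximum degree. Finally,
$$\psi(x)=e^x-x-1,\qquad \varphi(x)=(1+x)\log(1+x)-x .$$

### 2.1 Dependency Graph

**Definition 1** (Dependency graph [2]). $G$ is a *dependency graph* of $\mathbf X$ if each $X_i$ is independent of $(X_j)_{j\notin N[i]}$. It is *strong* if $\mathbf X_S$ and $\mathbf X_{S'}$ are independent whenever $S,S'$ are disjoint and not joined by an edge.

Our upper bounds need only the first, weaker notion. It implies that the variables in an independent set are mutually independent. The definition in [1] is phrased for pairs, but the proofs there use this mutual independence.

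**Definition 2** (Fractionally colorable function [1, 4]). A function $f$ is *fractionally colorable*, or simply *colorable*, if $f=\sum_l\omega_lf_l(\mathbf x_{I_l})$. Here the $I_l$ are independent sets of $G$, $\omega_l\in(0,1]$, and $\sum_{l:\,i\in I_l}\omega_l=1$ for each $i$. We call the $f_l$ the *pieces*.

Define the *edge interaction* of any function $f$ by
$$J(f)=\sum_{\{i,j\}\in E}\|D_iD_jf\|_\infty .$$
The value $D_iD_jf(\mathbf x)$ is an average of mixed differences $f(\mathbf x)-f(\mathbf x^{i})-f(\mathbf x^{j})+f(\mathbf x^{ij})$, where superscripts mark replaced coordinates. The next observation follows from the expansion familiar from the Hammersley–Clifford theorem.

**Proposition 1** (Colorability without pieces, proof in Appendix A.1). *A function $f$ is colorable if and only if $J(f)=0$. In that case $D_if$ does not depend on $\mathbf x_{N(i)}$, and $\mathbb Ef(\mathbf X)=Pf$ whenever $G$ is a dependency graph of $\mathbf X$.*

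### 2.2 Problem Setting

We consider three conditions on a function $f$, each with a variance proxy $v(f)$. In the last two, $\delta_i$ is a function such that $f-\delta_i$ does not depend on $x_i$.

- **(V) Bounded variances.** For every $i$, $D_if\le1$ and $P_i(D_if)^2\le\sigma_i^2$, with $\sigma_i$ constant. Set $v(f)=\sum_i\sigma_i^2$.
- **(SB) Self-bounding.** For every $i$, $0\le\delta_i\le1$, and $\sum_i\delta_i\le f$. Set $v(f)=Pf$.
- **(SA) Sub-additive.** For every $i$, $|\delta_i|\le1$, and $\sum_i\delta_i\le f$. Moreover, there are functions $Y_i\le\delta_i$ and a constant $\sigma>0$ with $P_iY_i\ge0$ and $\sum_iP_iY_i^2\le\sigma^2$. Set $v(f)=2Pf+\sigma^2$.

Condition (SA) is the pointwise form of what [1, Definition 4 and Assumption 2] requires of each piece, with $b=1$ and the added bound $\delta_i\ge-1$.

**Multi-graph setup.** There are $K$ blocks $\mathbf X_1,\dots,\mathbf X_K$. Block $k$ has $m_k$ variables and a dependency graph $G_k$ of maximum degree $\Delta_k$. Nothing is assumed about the dependence between blocks. Each $f_k$ is colorable for $G_k$, and
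$$Z=\sum_{k}f_k(\mathbf X_k),\qquad v=\sum_kv(f_k)>0,\qquad W=\sum_k(\Delta_k+1).$$

## 3 Main Results

We state the tail bounds first, then the inequality behind them, and then their tightness.

### 3.1 Concentration without Conditions on the Pieces

**Theorem 1** (A Bennett-type inequality, proof in Appendix A.4). *Suppose each $f_k$ satisfies (V) or (SB). Then for every $t>0$,*
$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac vW\,\varphi\Big(\frac tv\Big)\Big).\tag{1}$$
*If each $f_k$ satisfies (SB), then also $\mathbb P(Z\le\mathbb EZ-t)\le\exp\big(-\frac vW\varphi(-t/v)\big)$ for $0<t<v$.*

**Remark.** For one edgeless graph, the case (SB) is exactly the inequality of [12]. The bound in [1, Theorem 3] has the same shape as (1), with the total weight of the covers in place of $W$ and $4t/5$ in place of $t$. It remains the better bound when good pieces exist on covers of weight much smaller than $W$.

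**Theorem 2** (A Bernstein-type inequality for sub-additive functions, proof in Appendix A.5). *Suppose each $f_k$ satisfies (SA), and let $c=26\sum_k(\Delta_k+1)\log(em_k)$. Then for every $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le\mathbb EZ+\sqrt{2cvt}+ct+K .$$

**Remark.** Unlike (V), condition (SA) bounds only a sum over the coordinates, so the influential coordinates may vary from point to point. The proof handles this by resampling within whole neighborhoods, which is the source of the logarithm.

The next result drops colorability.

**Theorem 3** (A McDiarmid-type inequality, proof in Appendix A.3). *Let $G$ be a dependency graph of $\mathbf X$. Suppose that changing $x_i$ changes $f$ by at most $c_i>0$. Then for every $t>0$,*
$$\mathbb P\big(f(\mathbf X)\ge Pf+J(f)+t\big)\le\exp\Big(-\frac{2t^2}{\mathbf c^\top(\mathbf I+\mathbf A)\mathbf c}\Big)\le\exp\Big(-\frac{2t^2}{(\Delta+1)\|\mathbf c\|_2^2}\Big).$$

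**Remark.** For colorable $f$, this is concentration about the mean. The coefficient of $J(f)$ cannot be lowered, as the example of [10] shows. On a matching with edges $\{a_l,b_l\}$, $l\in[r]$, take independent uniform signs $Q,X_{a_1},\dots,X_{a_r}$ and put $X_{b_l}=QX_{a_l}$. Then $f=\sum_lx_{a_l}x_{b_l}$ has $Pf=0$, $J(f)=r$ and $f(\mathbf X)=rQ$.

A statistic is *weakly interacting* [16] if its differences are at most $a/n$ and its mixed differences at most $b/n^2$. Examples in [16] include U-statistics, Lipschitz L-statistics and error functionals of regularized algorithms. For any such statistic, Theorem 3 gives, with probability at least $1-2e^{-t}$,
$$|f(\mathbf X)-Pf|\le a\sqrt{\frac{(\Delta+1)t}{2n}}+\frac{b\Delta}{2n}.$$

### 3.2 Proof Techniques: A Hölder-type Inequality for Arbitrary Functions

**Theorem 4** (A Hölder-type inequality, proof in Appendix A.2). *Let $G$ be a dependency graph of $\mathbf X$, and suppose that $\operatorname{diag}(p_1,\dots,p_n)-\mathbf I-\mathbf A$ is positive semidefinite. Then for every function $f$,*
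$$\log\mathbb E\,e^{f(\mathbf X)}\le Pf+J(f)+\sum_{i=1}^n\frac1{p_i}\sup_{\mathbf x}\log P_i\,e^{p_iD_if}(\mathbf x).$$

**Remark.** One may take every $p_i$ equal to $1+\lambda_{\max}(\mathbf A)$, or to $\Delta+1$. The theorem therefore turns one-dimensional moment generating function bounds into bounds for $f(\mathbf X)$. It yields Theorem 3 and the case (V) of Theorem 1. The cases (SB) and (SA) are proved by interpolating between $f$ and the constant $Pf$.

### 3.3 Tightness

**Theorem 5** (The degree is necessary, proof in Appendix A.6). *For any $\Delta_1,\dots,\Delta_K\ge1$ there are bipartite $\Delta_k$-regular graphs $G_k$ for which the following hold under (V).*

1. *Inequality (1) fails if $W$ is replaced by any $W'<W$, even if $v$ is also multiplied by a constant depending on the graphs.*
2. *If each $G_k$ must be a strong dependency graph, it still fails for every $W'<W/2$.*

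**Remark.** These graphs have $\chi_f=2$, so no function of $\chi_f$ can replace $\Delta+1$. The same construction shows that a factor of order $\Delta$ is needed under (SB) and in Theorems 2 and 3.

**Proposition 2** (Limits of earlier methods, proof in Appendix A.6).

1. *On a matching with $r$ edges there is a colorable function with differences at most $1$, every decomposition of which has a piece with a difference of at least $2^{r/2-2}$.*
2. *Suppose one assumes only that the variables in each independent set are mutually independent. Then under (V), with $K=\Delta=1$, inequality (1) fails with any constant in place of $W$.*
3. *There are a vector $\mathbf X$ with a dependency graph of degree $3$ and a colorable $f$ such that $D_if(\mathbf X)=0$ almost surely for all $i$, but $\operatorname{Var}f(\mathbf X)=4$.*

## 4 Application to Macro-AUC

**Problem Setup.** Consider $n$ instances with $K$ fixed binary labels each. For label $k$, let $S_k^+$ and $S_k^-$ be the positive and negative indices, of sizes $n_k^\pm\ge1$, and let $\tau_k=\min(n_k^+,n_k^-)/n$.

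In [1, 6] the instances are independent, and the vertices of $G_k$ are the positive–negative pairs. There $\Delta_k+1=n-1\le2\chi_f(G_k)$, so passing from $\chi_f$ to the degree costs at most a factor of 2.

We now let the instances themselves have a dependency graph of maximum degree $\Delta$. For a fixed scorer with pairwise losses $L_k\in[0,1]$, define
$$\widehat R=\frac1K\sum_{k=1}^K\frac1{n_k^+}\sum_{i\in S_k^+}g\Big(\frac1{n_k^-}\sum_{j\in S_k^-}L_k(X_i,X_j)\Big),$$
where $|g'|\le1$ and $|g''|\le2$ on $[0,1]$. For $g(u)=u$ this is the empirical Macro-AUC risk. A convex $g$ penalizes badly ranked instances more heavily, as in [21]. Let $R$ be the mean of $\widehat R$ for independent instances with the same marginals.

**Theoretical Results.**

**Corollary 1** (Macro-AUC with dependent instances, proof in Appendix A.7). *Let $\beta=\frac1{nK}\sum_k\frac1{\tau_k(1-\tau_k)}$. With probability at least $1-2e^{-t}$,*
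$$|\widehat R-R|\le\sqrt{(\Delta+1)\beta t/2}+\Delta\beta .$$

## 5 Discussion

**The logarithm.** Theorem 2 is optimal only up to its logarithmic factor. We do not know whether that factor can be removed.

**Individual graphs.** Theorem 5 determines the best constant for a given degree, but some graphs allow a smaller one. On a star, a colorable function splits into a function of the center and a function of the leaves, so the factor 2 suffices under (V). The best constant for each graph remains open.

**Suprema.** The supremum of an empirical process is usually not colorable, and its edge interaction can be large. Our results do not in general give its concentration about its own mean.

## 6 Conclusion

Fractionally colorable functions satisfy the classical concentration inequalities under hypotheses on the function alone. The fractional chromatic number must then give way to the maximum degree. For a function that is not colorable, the McDiarmid bound shifts by the total interaction along the edges.

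## Appendix A. Proofs

Functions inside $\mathbb E$ are evaluated at $\mathbf X$. Call a function *$i$-free* if it does not depend on $\mathbf x_{N(i)}$. By Definition 1,
$$\mathbb E[\xi h]=\mathbb E[(P_i\xi)\,h]\quad\text{if $\xi$ is $i$-free and $h$ does not depend on $\mathbf x_{N[i]}$.}\tag{2}$$
The *tilt by $H$* is the expectation $\langle\xi\rangle=\mathbb E[\xi e^H]/\mathbb Ee^H$. We write $d=\Delta+1$.

### A.1 Proof of Proposition 1

If $f$ is colorable and $\{i,j\}\in E$, each piece omits $i$ or $j$. Hence $D_iD_jf=0$.

Conversely, suppose $J(f)=0$. Expanding $\mathrm{Id}=\prod_i(P_i+D_i)$ gives $f=\sum_Sh_S$, where $h_S=\big(\prod_{i\in S}D_i\big)P_{[n]\setminus S}f$ depends only on $\mathbf x_S$. The term $h_S$ vanishes if $S$ contains an edge. Give each independent set of size at least two the weight $\omega_S=2^{-n}$. Give each singleton the positive weight that brings the total at its vertex to 1. The pieces $h_S/\omega_S$ then form a decomposition, once the constant $h_\emptyset$ is absorbed into one of them.

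For $j\in N(i)$, the identity $D_jD_if=0$ says that $D_if$ does not depend on $x_j$. Finally, each piece is a function of independent variables, so $\mathbb Ef=Pf$. ∎

### A.2 Proof of Theorem 4

The hypothesis forces $p_i\ge1$. Put $\kappa_i=p_i^{-1}\sup\log P_ie^{p_iD_if}$ and $\epsilon_{ij}=\|D_iD_jf\|_\infty$. For $S\subseteq[n]$ define
$$F_S=P_{[n]\setminus S}f-Pf-\sum_{i\in S}\kappa_i-\sum_{\{i,j\}\in E,\ i,j\in S}\epsilon_{ij},\qquad M(S)=\mathbb Ee^{F_S}.$$
The function $F_S$ depends only on $\mathbf x_S$, and $M(\emptyset)=1$. We show that $M(S)\le1$ for all $S$. The case $S=[n]$ is the theorem.

**Step 1: increments.** For $i\notin C$ let $\eta_{i,C}=F_{C\cup\{i\}}-F_C$. Explicitly,
$$\eta_{i,C}=P_{[n]\setminus(C\cup\{i\})}D_if-\kappa_i-\sum_{j\in C\cap N(i)}\epsilon_{ij}.$$
If $j\in C\cap N(i)$, then
$$\eta_{i,C}-\eta_{i,C\setminus\{j\}}=P_{[n]\setminus(C\cup\{i\})}D_jD_if-\epsilon_{ij}\le0 .$$
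Removing the neighbors of $i$ one at a time gives
$$\eta_{i,C}\le\eta_{i,C\setminus N(i)}.\tag{3}$$
If $C\cap N[i]=\emptyset$, then $\eta_{i,C}$ is $i$-free, and Jensen's inequality gives
$$P_ie^{p_i\eta_{i,C}}\le e^{-p_i\kappa_i}\,P_{[n]\setminus(C\cup\{i\})}P_ie^{p_iD_if}\le1.\tag{4}$$

**Step 2: a minimal counterexample.** Suppose $S$ is inclusion-minimal with $M(S)>1$. Then $S\ne\emptyset$, and $M(S')<M(S)$ for every $S'\subsetneq S$. Let $\langle\cdot\rangle$ be the tilt by $F_S$. For $i\in S$ put
$$y_i=\max_{C\not\ni i}\langle\eta_{i,C}\rangle ,$$
and put $y_i=0$ for $i\notin S$. For $i\in S$, Jensen's inequality gives
$$y_i\ge\langle F_S-F_{S\setminus\{i\}}\rangle\ge-\log\frac{M(S\setminus\{i\})}{M(S)}>0 .$$

**Step 3: a local inequality.** Fix $i\in S$. By (3), $y_i$ is attained at some $C$ disjoint from $N[i]$. Let $S'=S\setminus N[i]$. By Jensen's inequality, (2) and (4),
$$p_iy_i-\langle F_S-F_{S'}\rangle\le\log\frac{\mathbb E\big[e^{p_i\eta_{i,C}}e^{F_{S'}}\big]}{M(S)}\le\log\frac{M(S')}{M(S)}<0 .$$
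Adding the vertices of $S\cap N[i]$ to $S'$ one at a time writes $F_S-F_{S'}$ as a sum with one increment for each of them. Therefore
$$p_iy_i<\langle F_S-F_{S'}\rangle\le\sum_{j\in N[i]}y_j .$$
Multiply by $y_i>0$ and sum over $i\in S$. This gives $\mathbf y^\top\operatorname{diag}(\mathbf p)\,\mathbf y<\mathbf y^\top(\mathbf I+\mathbf A)\mathbf y$, a contradiction. ∎

### A.3 Proof of Theorem 3

Take $p_i=c_i^{-1}\sum_{j\in N[i]}c_j$. This choice is admissible, because
$$\mathbf y^\top(\operatorname{diag}(\mathbf p)-\mathbf I-\mathbf A)\mathbf y=\sum_{\{i,j\}\in E}c_ic_j\Big(\frac{y_i}{c_i}-\frac{y_j}{c_j}\Big)^2 .$$
Hoeffding's lemma gives $\log P_ie^{sD_if}\le s^2c_i^2/8$. Applying Theorem 4 to $\lambda f$ with $\lambda>0$, we obtain
$$\log\mathbb Ee^{\lambda(f-Pf-J(f))}\le\frac{\lambda^2}8\sum_ip_ic_i^2=\frac{\lambda^2}8\,\mathbf c^\top(\mathbf I+\mathbf A)\mathbf c .$$
Chernoff's bound and $\lambda_{\max}(\mathbf A)\le\Delta$ finish the proof. ∎

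### A.4 Proof of Theorem 1

**Lemma 1.** *Suppose that changing $\mathbf x_{N[i]}$ changes $H$ by at most $a$. If $\xi$ is $i$-free and $\xi(\mathbf X)\ge0$ almost surely, then the tilt by $H$ satisfies*
$$e^{-a}\langle P_i\xi\rangle\le\langle\xi\rangle\le e^a\langle P_i\xi\rangle .$$

*Proof.* Let $h=\mathbb E[e^H\mid\mathbf X_{[n]\setminus N[i]}]$. Then $e^{-a}h\le e^H\le e^ah$ almost surely. By (2), $\mathbb E[\xi h]=\mathbb E[(P_i\xi)h]=\mathbb E[(P_i\xi)e^H]$. ∎

For $\boldsymbol\rho\in[0,1]^n$ define
$$T=T_{\boldsymbol\rho}=\prod_i(P_i+\rho_iD_i).$$
This averaging operator keeps coordinate $i$ with probability $\rho_i$ and otherwise resamples it. Let $T^{(i)}$ be the same product without the factor $i$. Then
$$\frac{\partial T}{\partial\rho_i}=T^{(i)}D_i,\qquad T=T^{(i)}P_i+\rho_iT^{(i)}D_i .\tag{5}$$
In particular, a bound on the differences in coordinate $i$ is multiplied by $\rho_i$ under $T$. If $f$ is colorable, so is $Tf$, and $T^{(i)}D_if$ is $i$-free and annihilated by $P_i$.

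**Lemma 2.** *If $f$ is colorable and satisfies (SB), then $\log\mathbb Ee^{\lambda(f-Pf)}\le\frac{Pf}d\,\psi(d\lambda)$ for all $\lambda\in\mathbb R$.*

*Proof.* Take every $\rho_i=\rho$. Put $L(\theta,\rho)=\log\mathbb Ee^{\theta Tf}$ and $z=e^{d\theta\rho}$, and let $\langle\cdot\rangle$ be the tilt by $\theta Tf$. Define
$$\xi_i=T^{(i)}D_if,\qquad b_i=T^{(i)}P_i\delta_i .$$
Since $D_i\delta_i=D_if$, we have $b_i+\xi_i=T^{(i)}\delta_i\ge0$ and $b_i+\rho\xi_i=T\delta_i$. Differentiating $L$, and applying $T$ to $\sum_i\delta_i\le f$, gives
$$\partial_\rho L=\theta\sum_i\langle\xi_i\rangle,\qquad\partial_\theta L=\langle Tf\rangle\ge\sum_i\langle b_i\rangle+\rho\sum_i\langle\xi_i\rangle .\tag{6}$$

Let $u_i$ be the essential supremum of $-\xi_i$ over $x_i$, with respect to the law of $X_i$. It does not depend on $\mathbf x_{N[i]}$. Also $u_i\le b_i$, because $b_i$ does not depend on $x_i$. The function $\xi_i+u_i$ is $i$-free and almost surely nonnegative, and $P_i(\xi_i+u_i)=u_i$.

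Changing $\mathbf x_{N[i]}$ changes $Tf$ by at most $d\rho$. Apply the upper bound of Lemma 1 if $\theta\ge0$ and the lower bound if $\theta<0$. In both cases $\theta\langle\xi_i+u_i\rangle\le\theta z\langle u_i\rangle$. Since $\theta(z-1)\ge0$, it follows that
$$\theta\langle\xi_i\rangle\le\theta(z-1)\langle b_i\rangle .$$
Summing over $i$ and using (6), we get
$$(1-\rho+\rho z)\,\partial_\rho L\le\theta(z-1)\,\partial_\theta L .\tag{7}$$

Now let $\Phi(\theta,\rho)=(e^{d\theta\rho}-1)/d+(1-\rho)\theta$. Its partial derivatives are
$$\partial_\theta\Phi=1-\rho+\rho z>0,\qquad\partial_\rho\Phi=\theta(z-1).$$
For $\rho<1$, the map $\Phi(\cdot,\rho)$ is a bijection of $\mathbb R$. Hence the equation $\Phi(\theta(\rho),\rho)=\Phi(\lambda,1)$ defines a $C^1$ curve on $[0,1]$, with $\theta(1)=\lambda$ and $\theta(0)=(e^{d\lambda}-1)/d$. On this curve $\theta'=-\partial_\rho\Phi/\partial_\theta\Phi$, so (7) says that $L(\theta(\rho),\rho)$ is nonincreasing. Thus
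$$\log\mathbb Ee^{\lambda f}=L(\lambda,1)\le L(\theta(0),0)=\frac{e^{d\lambda}-1}d\,Pf .$$
Subtracting $\lambda Pf$ proves the lemma. ∎

*Proof of Theorem 1.* Write $d_k=\Delta_k+1$ and $v_k=v(f_k)$. Under (V), the one-dimensional Bennett bound is $\log P_ie^{sD_if_k}\le\sigma_i^2\psi(s)$ for $s\ge0$. Theorem 4 with $p_i=d_k$ then gives, for $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda(f_k-Pf_k)}\le\frac{v_k}{d_k}\,\psi(d_k\lambda).$$
Under (SB), Lemma 2 gives the same bound for all real $\lambda$. By Proposition 1 and Hölder's inequality with exponents $W/d_k$,
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\sum_k\frac{d_k}W\cdot\frac{v_k}{d_k}\,\psi(W\lambda)=\frac vW\,\psi(W\lambda).$$
Chernoff's bound at $\lambda=W^{-1}\log(1\pm t/v)$ gives the two tails. ∎

### A.5 Proof of Theorem 2

First consider one colorable function $f$ of $n$ variables that satisfies (SA). Its differences are at most 2, and $Pf\ge\sum_iPY_i\ge0$. Put
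$$\tilde f=f+\sigma^2/2,\qquad\gamma_i=P_i(D_if)^2,\qquad\Gamma=\sum_i\gamma_i ,$$
so that $P\tilde f=v(f)/2>0$.

Since $Y_i\le\delta_i\le1$, we have $\delta_i^2-Y_i^2\le2(\delta_i-Y_i)$. Hence $\gamma_i\le P_i\delta_i^2\le P_iY_i^2+2P_i\delta_i$. As $P_i\delta_i=\delta_i-D_if$, summing gives
$$\Gamma\le2\tilde f-2\sum_iD_i\tilde f .\tag{8}$$

**Step 1: resampling within neighborhoods.** Let $(q,\rho)$ range over the rectangle $[\frac1{dn},\frac1d]\times[0,1]$. Declare each vertex $j$ *active* independently with probability $q$. Draw $s_j$ uniformly from $[0,1]$ if $j$ is active, and set $s_j=1$ otherwise. Put $\rho_i=\rho\prod_{j\in N[i]}s_j$.

Write $\mathbb E'$ for expectation over this auxiliary randomness. Write $\mathbb E'_{j,s}$ for the same expectation with $j$ forced to be active and $s_j=s$. Define
$$\bar T=\mathbb E'\,T_{\boldsymbol\rho},\qquad L(\theta,q,\rho)=\log\mathbb Ee^{\theta\bar T\tilde f},\qquad0<\theta\le\frac1{2d}.$$
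Let $\langle\cdot\rangle$ be the tilt by $\theta\bar T\tilde f$, and let $\mathcal V=\langle\bar T\Gamma\rangle$.

By (5), $\rho\,\partial_\rho\bar T=\bar T\sum_iD_i$, so (8) gives the first inequality below. The second holds because $L$ is convex in $\theta$ and the colorable function $\bar T\tilde f$ has mean $P\tilde f$:
$$\mathcal V\le2\,\partial_\theta L-\frac{2\rho}\theta\,\partial_\rho L,\qquad\partial_\theta L\ge P\tilde f>0 .\tag{9}$$

**Step 2: an energy bound.** Let $H_j(s)=\mathbb E'_{j,s}T_{\boldsymbol\rho}\tilde f$. Then
$$H_j'(s)=\sum_{i\in N[j]}\xi_{i,j,s},\qquad\xi_{i,j,s}=\mathbb E'_{j,s}\Big[\frac{\partial\rho_i}{\partial s_j}\,T^{(i)}D_if\Big],$$
where $0\le\partial\rho_i/\partial s_j\le1$. Each $\xi_{i,j,s}$ is $i$-free and annihilated by $P_i$.

Let $\nu_i$ count the active vertices in $N[i]$. For $j\in N[i]$, under $\mathbb E'_{j,s}$ this count is at least 1 and has mean at most $1+\Delta q\le2$. Jensen's inequality gives $P_i(T^{(i)}D_if)^2\le T\gamma_i$. By Cauchy–Schwarz with weight $\nu_i$,
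$$P_i\xi_{i,j,s}^2\le2\,\mathbb E'_{j,s}\big[\nu_i^{-1}T\gamma_i\big].$$
Therefore
$$\sum_{j\in N[i]}\int_0^1P_i\xi_{i,j,s}^2\,ds\le\frac2q\,\mathbb E'\Big[\sum_{j\in N[i],\ j\text{ active}}\nu_i^{-1}T\gamma_i\Big]\le\frac2q\,\bar T\gamma_i .$$
Changing $\mathbf x_{N[i]}$ changes $\theta\bar T\tilde f$ by at most $2d\theta\le1$. Lemma 1 now gives
$$\mathcal Q:=\sum_j\sum_{i\in N[j]}\int_0^1\langle\xi_{i,j,s}^2\rangle\,ds\le\frac{2e\mathcal V}q\le\frac{6\mathcal V}q .$$

**Step 3: the derivatives of $L$.** Let $R_j=\bar T\tilde f-P_{N[j]}\bar T\tilde f$, so that $|\theta R_j|\le1$. We have
$$P_{N[j]}\bar T\tilde f=H_j(0),\qquad\bar T\tilde f=(1-q)H_j(1)+q\int_0^1H_j(s)\,ds .$$
Thus $|R_j|\le\int_0^1|H_j'(s)|\,ds$, and Cauchy–Schwarz gives $\sum_j\langle R_j^2\rangle\le d\mathcal Q$.

If $\xi$ is $i$-free and $P_i\xi=0$, then (2) gives $\langle\xi e^{-\theta R_i}\rangle=0$. Since $|1-e^{-y}|\le2|y|$ for $|y|\le1$,
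$$|\langle\xi\rangle|=|\langle\xi(1-e^{-\theta R_i})\rangle|\le2\theta\,\langle\xi^2\rangle^{1/2}\langle R_i^2\rangle^{1/2}.\tag{10}$$

Differentiating in the activation probability, one vertex at a time, we find
$$\partial_q\bar T\tilde f=\sum_j\Big(\int_0^1H_j(s)\,ds-H_j(1)\Big)=-\sum_j\int_0^1sH_j'(s)\,ds .$$
Apply (10) to each $\xi_{i,j,s}$ and then use Cauchy–Schwarz:
$$|\partial_qL|\le2\theta^2\mathcal Q^{1/2}\Big(d\sum_i\langle R_i^2\rangle\Big)^{1/2}\le2d\theta^2\mathcal Q\le\frac{12d\theta^2\mathcal V}q .\tag{11}$$

Similarly, $\partial_\rho\bar T\tilde f=\sum_i\xi_i$, where $\xi_i=\mathbb E'\big[\frac{\partial\rho_i}{\partial\rho}T^{(i)}D_if\big]$. Here $P_i\xi_i^2\le\bar T\gamma_i$, so Lemma 1 gives $\sum_i\langle\xi_i^2\rangle\le3\mathcal V$. By (10),
$$|\partial_\rho L|\le2\theta^2\sqrt{3\mathcal V\cdot d\mathcal Q}\le12d\theta^2\mathcal V\qquad\text{when }q=1/d .\tag{12}$$

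**Step 4: a maximum principle.** Let $c=26d\log(en)$ and $0<\lambda<1/c$. Define $\theta(q,\rho)$ by
$$\frac1{\theta(q,\rho)}=\frac1\lambda-24d\big(\log(dnq)+1-\rho\big).$$
On the rectangle, $0<\theta\le1/(2d)$ and $\theta\le\lambda/(1-c\lambda)$. Also $\partial_q\theta=24d\theta^2/q$ and $\partial_\rho\theta=-24d\theta^2$.

Take a point of the rectangle that maximizes $\Psi(q,\rho)=L(\theta(q,\rho),q,\rho)$, and suppose that $\rho>0$ there. Then $\partial_\rho\Psi\ge0$, that is,
$$\partial_\rho L\ge24d\theta^2\,\partial_\theta L>0 .\tag{13}$$
By (9), it follows that $\mathcal V<2\,\partial_\theta L$. If $q=1/d$, then (12) contradicts (13). If $q<1/d$, then (11) gives
$$\partial_q\Psi\ge\frac{12d\theta^2}q\,(2\,\partial_\theta L-\mathcal V)>0,$$
which contradicts maximality.

So the maximum is attained at $\rho=0$, where $\Psi=\theta P\tilde f\le\lambda P\tilde f/(1-c\lambda)$.

Let $f^\circ$ be $\bar Tf$ at $(q,\rho)=(\frac1{dn},1)$, where $\theta=\lambda$. Subtracting $\lambda P\tilde f$ from the bound on $\Psi$ at this point gives
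$$\log\mathbb Ee^{\lambda(f^\circ-Pf)}\le\frac{c\,v(f)\lambda^2}{2(1-c\lambda)}.\tag{14}$$
At this point each coordinate is resampled with probability at most $dq/2=1/(2n)$. The differences of $f$ are at most 2, so $|f-f^\circ|\le1$.

**Step 5: several graphs.** Apply (14) to each $f_k$, with $c_k=26(\Delta_k+1)\log(em_k)$, and now let $c=\sum_kc_k$. Put $Z^\circ=\sum_kf_k^\circ(\mathbf X_k)$. Hölder's inequality with exponents $c/c_k$ gives
$$\log\mathbb Ee^{\lambda(Z^\circ-\mathbb EZ)}\le\frac{cv\lambda^2}{2(1-c\lambda)},\qquad0<\lambda<1/c .$$
By the sub-gamma tail bound [14, Section 2.4], $Z^\circ\le\mathbb EZ+\sqrt{2cvt}+ct$ with probability at least $1-e^{-t}$. Finally, $Z\le Z^\circ+K$. ∎

### A.6 Proofs of Theorem 5 and Proposition 2

**A construction.** Partition the vertices of a graph into independent sets $I_1,\dots,I_r$, called classes. Let $s>r$ be prime, and let $Q_1,\dots,Q_r$ be uniform on $\mathbb F_s$, possibly dependent. Given these, draw the vectors $\mathbf X_{I_l}$ independently, each uniformly subject to $\sum_{i\in I_l}X_i=Q_l$.

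Given the $Q_l$, the variables in any proper subset of a class are independent and uniform. Hence:

$(\ast)$ The variables indexed by $S$ are independent and uniform whenever the $Q_l$ with $I_l\subseteq S$ are independent.

The function
$$f(\mathbf x)=\sum_{l=1}^r\mathbf 1\Big\{\sum_{i\in I_l}x_i=0\Big\}$$
is colorable. It has $Pf=r/s$ and satisfies (V) with $\sigma_i^2=1/s$.

*Proof of Theorem 5.* Put $r_k=\Delta_k+1$. Let $G_k$ have vertices $a_l,b_l$ for $l\in[r_k]$, and edges $\{a_l,b_{l'}\}$ for $l\ne l'$. Use the construction with $I_l=\{a_l,b_l\}$ in every block.

For part 1, let all the $Q_l$ in all blocks equal a single uniform variable. Each vertex has a neighbor in every other class. So the complement of $N(i)$ contains only one whole class, and $(\ast)$ shows that $G_k$ is a dependency graph.

Here $v=2W/s$. At $t=W(1-1/s)$, the left side of (1) equals $1/s$. For any constant $C>0$, as $s\to\infty$,
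$$\frac{Cv}{W'}\,\varphi\Big(\frac t{Cv}\Big)\ge\frac t{W'}\Big(\log\frac t{Cv}-1\Big)=\frac W{W'}\log s-O(1).$$
The modified right side of (1) is therefore $O(s^{-W/W'})$, which is $o(1/s)$ when $W'<W$.

For part 2, take $Q_l=U+lU'$ in every block, with $U,U'$ independent and uniform. Within a block the $Q_l$ are pairwise independent.

A vertex set containing three whole classes induces a connected graph. Indeed, those classes form a 6-cycle, and every other vertex has a neighbor on it. So if $S,S'$ are nonempty, disjoint and not joined by an edge, their union contains at most two whole classes. By $(\ast)$, $G_k$ is a strong dependency graph. The left side of (1) is now $s^{-2}$, and the same estimate applies when $W'<W/2$. ∎

For the remark after Theorem 5, use the construction of part 1 with one block and $s=2$. The size of $s$ was not needed to verify Definition 1 there. Now $f(\mathbf X)$ is uniform on $\{0,r\}$, with $r=\Delta+1$. The function $f$ has $\|\mathbf c\|_2^2=2r$. Taking $\delta_i$ to be the summand that involves $x_i$ gives $\sum_i\delta_i=2f\le r+f$. So $r+f$ satisfies (SB), and (SA) with $Y_i=0$ and $\sigma=1$, with variance proxies of order $r$. Its deviations have order $r$, which forces a graph factor of order $r$.

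*Proof of Proposition 2.* (1) Let the edges be $\{a_l,b_l\}$, $l\in[r]$, and let the variables be signs. Put
$$f=2^{-r/2-1}\operatorname{Re}\prod_{l=1}^r\big(x_{a_l}+\sqrt{-1}\,x_{b_l}\big).$$
Then $|f|\le1/2$. Its expansion consists of $2^{r-1}$ monomials with coefficients $\pm2^{-r/2-1}$. These are supported on distinct maximal independent sets, so $f$ is colorable.

Suppose all pieces of a decomposition have differences at most $B$. Their nonconstant Fourier coefficients are then at most $B/2$ in absolute value. The monomial on a maximal independent set $S$ can come only from pieces with $I_l=S$. Hence, for each of the $2^{r-1}$ sets above,
$$2^{-r/2-1}\le\frac B2\sum_{l:\,I_l=S}\omega_l .$$
Each such $S$ contains $a_1$ or $b_1$, so their total weight is at most 2. Summing gives $B\ge2^{r/2-2}$.

(2) Take the vertices $(l,l')$ with $l\ne l'$ in $[r]$, and join $(l,l')$ to $(l',l)$. This graph is a matching. Use the construction with $I_l=\{(l,l'):l'\ne l\}$ and all $Q_l$ equal. Any two classes are joined by an edge, so by $(\ast)$ the variables in every independent set are mutually independent. Yet $\mathbb P(f=r)=1/s$, while $v(f)=r(r-1)/s$. As in Theorem 5, letting $s\to\infty$ shows that the constant replacing $W$ must be at least $r$, and $r$ is arbitrary.

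(3) Use the graph from the proof of Theorem 5 with $r=4$. Let $X_{a_1},\dots,X_{a_4}$ be independent uniform signs, let $Q$ be their product, and put $X_{b_l}=QX_{a_l}$. The $X_{b_l}$ are also independent uniform signs with product $Q$, so the two sides play symmetric roles.

The non-neighbors of $a_1$ are $a_2,a_3,a_4,b_1$, and $X_{b_1}=X_{a_2}X_{a_3}X_{a_4}$. Hence Definition 1 holds. Take
$$f=\sum_{l=1}^4x_{a_l}x_{b_l}-\prod_{l=1}^4x_{a_l}-\prod_{l=1}^4x_{b_l}.$$
Every monomial equals $Q$ at $\mathbf X$. Thus $f(\mathbf X)=2Q$, while $D_if(\mathbf X)=Q-Q=0$ for each $i$. ∎

### A.7 Proof of Corollary 1

Let $w_{ki}=1/n_k^\pm$ for $i\in S_k^\pm$, so that $K^{-1}\sum_{k,i}w_{ki}^2=\beta$. Consider the term of $\widehat R$ for label $k$, before division by $K$. Its differences in coordinate $i$ are at most $w_{ki}$. Its mixed differences in $i,j$ are at most $2w_{ki}w_{kj}$:

- For two positives, they vanish.
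- For a positive and a negative, the bound follows from $|g'|\le1$.
- For two negatives, it follows from $|g''|\le2$.

We may therefore take $c_i=K^{-1}\sum_kw_{ki}$, and Jensen's inequality gives $\|\mathbf c\|_2^2\le\beta$. Moreover,
$$J(\widehat R)\le\frac1K\sum_k\sum_{\{i,j\}\in E}(w_{ki}^2+w_{kj}^2)\le\Delta\beta .$$
Applying Theorem 3 to $\widehat R$ and to $-\widehat R$ completes the proof. ∎
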